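# Centers Are Enough: The Limits of Few-Round Federated Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In one-shot federated clustering, a device typically reports its few local cluster centers and discards everything else. We determine how much this loses. We consider Gaussian mixtures in $d$ dimensions, with a fixed number of devices holding $\Theta(d)$ points each and an arbitrary pattern of heterogeneity. For any fixed number of rounds, we give a protocol in which a device with $k'$ clusters sends $k'$ vectors per round, using $O(d)$ bits. It estimates the centers as well as every protocol with $o(d^2)$-bit messages and the same number of rounds, up to an arbitrarily small change in error and noise level. As a consequence, we characterize when two clusters can be separated in one shot: some single device must already be able to separate them. We also prove an unconditional benefit of heterogeneity. For $k'\le\sqrt k$, there are separations at which one round distinguishes every pair of clusters, while under an IID partition no fixed number of subquadratic rounds beats random guessing.

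## 1 Introduction

Communication is the main constraint on clustering data held in a federated network. Dennis, Li and Smith (2021) proposed an economical scheme, $k$-FED, in which every device clusters its own data and sends the resulting centers to a server once. They observed that a device often holds only $k'$ of the $k$ clusters. When $k'\le\sqrt k$, their separation requirement becomes weaker for *inactive* pairs of clusters, those that never share a device.

That work compares sufficient conditions, and its comparison with communication-intensive methods is experimental. Three questions remain. Are local centers the right message? Must some device be able to cluster on its own? Does heterogeneity make the problem easier, or only the analysis?

The questions are most delicate when a device has about as many points as dimensions. It then holds $\Theta(d^2)$ numbers, while its centers take $k'd$. Subsamples, coresets, sketches and long lists of eigenvectors all lie between these sizes, and one might expect accuracy to improve steadily across the range. We show that it does not improve until the messages have quadratic size.

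**Contributions.** We introduce a protocol, SPAN, in which each device sends a basis for its current estimate of its own centers. Theorem 1 shows that SPAN matches all protocols with subquadratic messages, for every fixed number of rounds. The theorem needs no separation condition, and it covers the regimes in which devices learn a great deal as well as those in which they learn nothing. Theorem 2 deduces the one-shot threshold for each pair of clusters. Theorem 3 shows that further rounds cannot lower this threshold when the clusters are distributed in blocks. This yields a provable gap between heterogeneous and IID partitions.

The results are information-theoretic. SPAN computes posterior means, and we do not claim that it runs in polynomial time.

## 2 Background and Related Work

**Centralized Clustering.** The analysis of $k$-FED rests on the deterministic conditions of Kumar and Kannan (2010) and Awasthi and Sheffet (2012). For Gaussian mixtures with sample size proportional to dimension, recovery thresholds were studied by Lesieur et al. (2016), Miolane (2017) and Banks et al. (2018). The numerical lower bound in Theorem 3 is a version of the second-moment argument of Banks et al.

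The result closest in spirit to Theorem 1 is that of Celentano, Montanari and Wu (2020), who show that Bayesian message passing is optimal among first-order methods with a given number of iterations. Their competitors access the data through matrix–vector products. Ours may compute anything locally and are limited only in bits.

**Parallel and Distributed Clustering.** Coreset protocols approximate the $k$-means cost with little communication (Balcan et al., 2013; Cohen-Addad et al., 2026). In our regime all partitions have the same cost up to a factor $1+o(1)$, so a fixed approximation ratio does not imply recovery.

Statistical communication lower bounds usually use data processing inequalities and determine rates (Duchi et al., 2014; Braverman et al., 2016; Dudeja and Hsu, 2024). Price and Xun (2024) prove a quadratic lower bound for mergeable PCA summaries, using instances in which no player can identify the signal. Our theorem must also handle devices that know part of the signal. For this we bound what an arbitrary transcript *adds* to a specific short one.

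**Federated Clustering.** Later work has developed secure, hierarchical and EM-based methods (Li et al., 2022; Cai et al., 2026; Ibrahim et al., 2026). We know of no earlier result that identifies an optimal message for federated clustering, or that proves a gain from heterogeneity against all subquadratic protocols.

Our proof borrows three ideas. Choosing a good noise level by the pigeonhole principle comes from pinning and stochastic localization (Montanari, 2008; El Alaoui and Montanari, 2022). Bounding information by transportation appears in Polyanskiy and Wu (2016). Simulating a channel by rejection sampling is as in Harsha et al. (2010).

## 3 SPAN: Preliminaries and Main Results

We describe the model in Section 3.1, and the method and its guarantee in Section 3.2. All proofs are in Appendix A.

### 3.1 Federated Gaussian mixtures

Fix $k$, $Z$, $\alpha$ and $R$, and let $d\to\infty$. The centers $\mu_1,\dots,\mu_k$ are the rows of a random matrix $M\in\mathbb R^{k\times d}$ and have norm at most $R$. The law of $M$ is arbitrary, except that it is invariant under $M\mapsto MO$ for orthogonal $O$. Corollary 1 covers worst-case centers.

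Each device $z\in[Z]$ holds $m=\lfloor\alpha d\rfloor$ points, and $n=Zm$. The rows of its label matrix $Y^{(z)}\in\{0,1\}^{m\times k}$ are cluster indicators, and at most $k^{(z)}\le k'$ clusters occur. The device observes

$$A^{(z)}=C^{(z)}+\sigma G^{(z)},\qquad C^{(z)}=Y^{(z)}M,$$

where $G^{(z)}$ has independent standard Gaussian entries. The matrices $M$, $Y^{(z)}$ and $G^{(z)}$ are mutually independent, and their laws are known. The label laws are otherwise unrestricted. In particular, the set of clusters on a device may be random.

**Definition 1 (Protocol).** In each round of a $T$-round, $B$-bit protocol, every device sends $B$ bits and the server relays all messages to all devices. Shared randomness and unlimited computation are allowed. One-shot means $T=1$.

At the end, each device outputs an estimate $\hat C^{(z)}$ of the center of each of its points. The server outputs a clustering rule $f:\mathbb R^d\to[k]$. We score these by

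$$\mathrm{err}=\frac1n\sum_z\mathbb E\|\hat C^{(z)}-C^{(z)}\|_F^2,\qquad 
\mathrm{acc}=\mathbb E\max_{\pi}\frac1k\sum_r\Pr_{x\sim N(\mu_r,I)}[f(x)=\pi(r)],$$

where $\pi$ ranges over permutations. The network is *balanced* if each cluster's share of the $n$ points tends to $1/k$ in probability.

**Notation.** For a list of vectors $S$, let $P_S$ be the projection onto its span and $P_S^\perp=I-P_S$. The spectral and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$. Logarithms are natural.

### 3.2 SPAN: Method and Main Result

**Method Description.** SPAN runs at noise level $\sigma^2=1/(1+\varepsilon)$ and is compared with protocols that run at $\sigma=1$. It spends this small margin gradually. Device $z$ sets $X^{(z)}(1+\varepsilon)=(1+\varepsilon)A^{(z)}$ and joins this matrix to zero by a Brownian bridge. This produces a path

$$X^{(z)}(\gamma)=\gamma C^{(z)}+\mathcal B^{(z)}(\gamma),\qquad 0\le\gamma\le1+\varepsilon,$$

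where $\mathcal B^{(z)}$ is a standard matrix Brownian motion. Put $\theta=\varepsilon/(T+2)$ and $J_t=[1+(t-1)\theta,\,1+t\theta]$. The levels $\gamma_{t,z}\in J_t$, the precisions $\eta_t$ and the constant $N$ below are fixed in advance.

> **Algorithm 1: SPAN**
>
> 1. Let $S_0$ be the empty list.
> 2. In round $t=1,\dots,T$, device $z$ computes the top $k^{(z)}$ right singular vectors of $\mathbb E[C^{(z)}\mid X^{(z)}(\gamma_{t,z}),S_{t-1}]$. It replaces each by a uniformly random unit vector within distance $\sqrt{\eta_t}$ and sends this list $V_{t,z}$. Appending all the lists to $S_{t-1}$ gives $S_t$.
> 3. Device $z$ outputs $\mathbb E[C^{(z)}\mid X^{(z)}(\gamma_{T+1,z}),S_T]$.
> 4. If a clustering rule is wanted, each device attaches to its last message $N$ random rows of $\big(X^{(z)}(1+\varepsilon)-X^{(z)}(1+\varepsilon-\theta)\big)/\theta$. The server projects them onto the span of $S_T$, fits $k$ centers there, and outputs the nearest-center rule.

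Row $i$ of the matrix in Step 2 is the estimated center of point $i$. The message thus has the same form as that of $k$-FED: one vector for each local cluster. The perturbation allows it to be sent with $O(1)$ bits per coordinate.

**Theorem 1 (Main theorem).** *Fix $k,Z,\alpha,R,T$ and $\varepsilon\in(0,1)$. There are constants $c,L>0$, depending only on these, such that the following holds for all large $d$. SPAN can be tuned to use $Ld$-bit messages at noise level $\sigma^2=1/(1+\varepsilon)$ so that, for every $T$-round, $cd^2$-bit protocol $\mathcal P$ at noise level $1$:*

*(a) If $\mathcal P$ is run on the matrices $X^{(z)}(1)$, its transcript $\Pi$ satisfies $I(M;\Pi\mid S_T)\le\varepsilon d$. Every unit vector $u$ computed from $\Pi$ satisfies $\mathbb E\|MP_{S_T}^\perp u\|^2\le\varepsilon$.*

*(b) $\mathrm{err}(\mathrm{SPAN})\le\mathrm{err}(\mathcal P)+\varepsilon$.*

*(c) If the network is balanced, then $\mathrm{acc}(\mathrm{SPAN})\ge\mathrm{acc}(\mathcal P)-\varepsilon$.*

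SPAN does not depend on $\mathcal P$ and uses no extra round. By part (a), whatever a subquadratic protocol learns about the directions of the centers already lies in the span of SPAN's few vectors.

For the estimation error, both the prior and the noise margin can be removed. Let $\mathcal M_d$ be any orthogonally invariant set of center matrices with rows of norm at most $R$. An example is the set that obeys given active and inactive separation requirements. Let $\mathrm{err}^*_d(\sigma,B)$ be the minimax error over $\mathcal M_d$ of $T$-round, $B$-bit protocols.

**Corollary 1 (No gain between linear and quadratic messages).** *For all but countably many $\sigma>0$,*

$$\lim_{L\to\infty}\limsup_{d\to\infty}\mathrm{err}^*_d(\sigma,Ld)=\lim_{c\to0}\limsup_{d\to\infty}\mathrm{err}^*_d(\sigma,cd^2).$$

## 4 Applications

We now take $\sigma=1$ and let $M$ be $\Delta/\sqrt2$ times a uniformly random orthonormal $k$-frame, so that all pairs of centers are at distance $\Delta$. The labels on device $z$ are i.i.d. from a fixed distribution $w^{(z)}$, and every cluster occurs on some device.

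### 4.1 Separating Clusters in One Shot

**Definition 2 (Local threshold).** A procedure *separates* clusters $r$ and $s$ if it outputs a unit vector $u$ with $\limsup_d\mathbb E\langle u,\mu_r-\mu_s\rangle^2>0$. The *local threshold* $\Delta_{\rm loc}(r,s)$ is the infimum of the $\Delta$ at which some device separates them without communication.

Separation is monotone in $\Delta$, because a device can add noise and rescale.

**Theorem 2.** *If $\Delta>\Delta_{\rm loc}(r,s)$, the server can separate $r$ and $s$ in one shot with $O(d)$-bit messages. If $\Delta<\Delta_{\rm loc}(r,s)$, it cannot do so in one shot with $o(d^2)$-bit messages. Moreover, $\Delta_{\rm loc}(r,s)=0$ whenever $w^{(z)}_r\ne w^{(z)}_s$ for some $z$, and in particular for every inactive pair.*

Reliance on local success is therefore common to all subquadratic one-shot schemes. The only pairs that need a minimum separation in this sense are those that every device holds in equal proportions.

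### 4.2 The Benefit of Heterogeneity

We use the partition from the synthetic experiments of Dennis et al. The clusters are divided into blocks of size $k'\ge2$. Each block is assigned to $m_0$ devices, whose labels are uniform on that block. The case $k'=k$ is the IID partition. All active pairs have the same local threshold, which we call $\Delta_*(k',\alpha)$.

**Theorem 3.** *Let $\Delta<\Delta_*(k',\alpha)$, and fix any $m_0$ and $T$. After a $T$-round, $o(d^2)$-bit protocol, neither the server nor any device separates an active pair. No device labels more than a fraction $1/k'+o(1)$ of its own points correctly, in expectation and up to relabeling. Furthermore,*

$$k'\log k'\le\alpha\,\Delta_*(k',\alpha)^4\le4k'^2,\qquad \alpha\,\Delta_*(2,\alpha)^4=16.$$

For $k'=2$, the threshold for such protocols is thus $2\alpha^{-1/4}$. Pooling the data replaces $\alpha$ by $m_0\alpha$. So the communication limit costs exactly a factor $m_0^{1/4}$ in separation.

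**Corollary 2.** *Let $k\ge55$, let $k'$ divide $k$ with $2\le k'\le\sqrt k$, and suppose $4k<\alpha\Delta^4<k\log k$. Under the block partition, a polynomial-time one-shot protocol with $O(d)$-bit messages separates every pair of clusters. Under the IID partition, no protocol with a fixed number of rounds and $o(d^2)$-bit messages separates any pair or labels points better than chance.*

The two networks have the same centers, number of devices, device size and expected cluster sizes. They differ only in where the points reside.

## 5 Conclusion

We have shown that a device loses essentially nothing by sending one vector per local cluster in each round, unless it can afford quadratic messages. This characterizes the one-shot separation threshold and shows that the benefit of heterogeneity belongs to the problem itself.

Our results keep $k$, $Z$ and $T$ fixed, and they use spherical Gaussian noise. Theorem 1 compares label accuracy on fresh points. For the labels of stored points we prove only the impossibility result in Theorem 3. Natural next steps are to compute the error of SPAN explicitly and to determine when it can be attained in polynomial time.

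## A Proofs

### A.1 Proving Theorem 1 (Main Theorem)

The letter $K$ denotes constants that depend only on $k,Z,\alpha,R,T$, and $d$ is large. When a device is fixed we drop its superscript. We use $\|C\|_F\le\|C\|_*\le K\sqrt d$ and $\mathbb E\|X(\gamma)\|^2\le Kd$ throughout, together with three standard facts.

- **(F1)** Let $\Xi_s=sC+\mathcal B'(s)$, where $\mathcal B'$ is a Brownian motion independent of $(C,F)$. Then $I(C;\Xi_\tau\mid F)=\frac12\int_0^\tau\mathrm{mmse}(C\mid F,\Xi_s)\,ds$. Here mmse is the least expected squared Frobenius error (Guo et al., 2005).
- **(F2)** Any law $\nu$ on $SO(p)$, $p\ge3$, can be coupled with Haar measure so that $\mathbb E\|O-O'\|_F^2\le\frac8{p-2}\mathrm{KL}(\nu\,\|\,\mathrm{Haar})$. This is Talagrand's inequality under Ricci curvature $(p-2)/4$ (Otto and Villani, 2000).
- **(F3)** $\mathbb E_\nu g\le\mathrm{KL}(\nu\,\|\,\nu')+\log\mathbb E_{\nu'}e^g$.

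Run $\mathcal P$ on the matrices $X^{(z)}(1)$, alongside SPAN. By conditioning on its coins, we may take $\mathcal P$ to be deterministic. Write $W_{t,z}$ for its messages and $\Pi_t$ for its transcript after $t$ rounds. The quantity to control is

$$\Psi_t=I(M;\Pi_t\mid S_t).$$

In Step 2 we select singular vectors by applying a private uniform orthogonal map, using a fixed selection rule, and mapping back. All of SPAN is then orthogonally equivariant.

Let $\omega_z$ consist of the labels and the path of device $z$. Given $M$, the $\omega_z$ are independent. The conditional density of $(S_t,\Pi_j)$ given all the $\omega_z$ is a product over devices, whose $z$-th factor involves only $\omega_z$ and the two transcripts. This gives:

**(P1)** For all $t$ and $j$, the $\omega_z$ are independent given $(M,S_t,\Pi_j)$.

Let $\mathcal G_S$ be the group of rotations that fix every vector in $S$. Fix a device and a level $\gamma\in J_t$, and put $X=X(\gamma)$ and $S=S_{t-1}$.

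**(P2)** The law of $(Y,M)$ given $(X,S)$ is $\nu_X\propto e^{\langle X,YM\rangle}\lambda_S$, for a measure $\lambda_S$ invariant under $M\mapsto MO$, $O\in\mathcal G_S$. Conditioning also on the path before $\gamma$ does not change this law.

**(P3)** Given $S$, the law of $X$ is $\mathcal G_S$-invariant.

To see (P2), note that the device's own factor depends only on its path before $\gamma$, so it cancels in Bayes' formula. Then $\lambda_S$ is the prior, multiplied by $e^{-\gamma\|YM\|_F^2/2}$ and by the other devices' factors averaged given $M$. Equivariance gives the invariance in (P2) and (P3).

When $\gamma=\gamma_{t,z}$, both properties also hold for $S=(S_{t-1},V_{t,z})$, with the same posterior. This is because $V_{t,z}$ is generated equivariantly from $(X,S_{t-1})$ and fresh randomness.

Write $\bar C=\mathbb E[C\mid X,S]$. The proof has four parts.

1. At a suitable level, a little side information barely changes $\bar C$ (Lemma 1).
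2. Consequently, no low-dimensional window captures much of $C-\bar C$ (Lemma 2).
3. Once the row space of $\bar C$ is public, a subquadratic message adds little information (Lemmas 3 and 4).
4. These bounds combine across devices and rounds (Lemma 5).

Call $(X,S)$ *$(\eta,\delta)$-stable* if every random variable $U$ with $I(C;U\mid X,S)\le\delta d$ satisfies

$$\mathbb E\big\|\mathbb E[C\mid X,S,U]-\bar C\big\|_F^2\le\eta d.$$

We always take $\delta\le\eta\le1$. Appending $V_{t,z}$ to $S_{t-1}$ preserves stability, since $V_{t,z}$ can be included in $U$ at no cost in information.

**Lemma 1.** *Let $e(\gamma)=\mathrm{mmse}(C\mid X(\gamma),S_{t-1})$. If $[\gamma,\gamma+\tau]\subseteq J_t$ and $e(\gamma)-e(\gamma+\tau)\le\eta d/2$, then $(X(\gamma),S_{t-1})$ is $(\eta,\eta\tau/4)$-stable. Such a $\gamma$ exists for $\tau=\theta/\lceil2\alpha R^2/\eta\rceil$.*

*Proof.* By (P2), $e$ is nonincreasing on $J_t$. Its values lie in $[0,\alpha R^2d]$, so the pigeonhole principle gives the second claim.

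For the first, take $\Xi$ as in (F1), with noise independent of everything else. Jointly with $(C,X,S)$, it is distributed as the continuation of the path. Hence

$$\frac\tau2e(\gamma+\tau)\le I(C;\Xi_\tau\mid X,S)\le I(C;U\mid X,S)+I(C;\Xi_\tau\mid X,S,U)\le\frac{\eta\tau d}4+\frac\tau2\mathrm{mmse}(C\mid X,S,U).$$

Thus $e(\gamma)-\mathrm{mmse}(C\mid X,S,U)\le\eta d$. By orthogonality, this difference is the quantity in the definition of stability. ∎

**Lemma 2.** *Let $(X,S)$ be $(\eta,\delta)$-stable. There is $\kappa=\kappa(\eta,\delta)>0$ with the following property. If $I(C;U\mid X,S)\le\delta d/2$, and $P,P'$ are orthogonal projections of rank at most $\kappa d$ determined by $(X,S,U)$, then*

$$\mathbb E\|P(C-\bar C)P'\|_F^2\le9\eta d.\tag{1}$$

*Moreover, the best approximation $\bar C_0$ to $\bar C$ of rank at most $k^{(z)}$ satisfies $\mathbb E\|\bar C-\bar C_0\|_F^2\le10\eta d$.*

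*Proof.* Given $P$ and $P'$, the matrix $PCP'$ has rank at most $k$ and norm at most $K\sqrt d$. Its row and column spaces lie in known spaces of dimension at most $\kappa d$. By discretizing its factors, we obtain a $\sqrt{\eta d}$-net of such matrices of size at most $\exp(K\kappa d\log(K/\eta))$. Choose $\kappa$ so that this is at most $e^{\delta d/2}$.

Let $\tilde C$ be the net point nearest to $PCP'$, and let $C'=\mathbb E[C\mid X,S,U,\tilde C]$. Stability applies to $(U,\tilde C)$, so $\mathbb E\|C'-\bar C\|_F^2\le\eta d$. Both $PCP'$ and its conditional mean $PC'P'$ are within $\sqrt{\eta d}$ of $\tilde C$. The triangle inequality gives (1).

For the last claim, let $P,P'$ project onto the top $h=\lfloor\kappa d\rfloor$ left and right singular vectors of $\bar C$. Then $\|\bar C-P\bar CP'\|_F^2\le\|\bar C\|_*^2/h\le K/\kappa$. By (1), $\mathbb E\|\bar C-PCP'\|_F^2\le10\eta d$ for large $d$. The matrix $PCP'$ has rank at most $k^{(z)}$, so $\bar C_0$ is at least as close to $\bar C$. ∎

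The $\mathcal G_S$-orbit of $M$ is described by boundedly many numbers:

$$\Gamma=(\Gamma_1,\Gamma_2)=\big(MP_S,\ (MP_S^\perp M^\top)^{1/2}\big).$$

The uniform law on the orbit is that of $\Gamma_1+\Gamma_2Q$, where $Q$ is a uniform orthonormal $k$-frame orthogonal to $S$.

**Lemma 3.** *Suppose that $W$ and a list $S$ of at most $TZk$ vectors are generated from the pooled data $A$ and independent randomness. Then $I(\Gamma;W\mid S)\le K\log d$.*

*Proof.* It suffices to bound $I(\Gamma;A\mid S)$. Given $(A,S)$, the density of $M$ relative to its prior is proportional to the likelihood $\mathcal L_A(M)$, averaged over labels. On matrices with rows of norm at most $R$, the function $\log\mathcal L_A$ is Lipschitz with constant $\Lambda=K\sqrt d(\|A\|_F+\sqrt d)$. We have $\mathbb E\Lambda\le Kd^{3/2}$.

For a fixed value of $S$, the prior is uniform on each orbit. So the posterior density of $\Gamma$, relative to its law under the prior, is proportional to $\mathbb E_Q\mathcal L_A(\Gamma_1+\Gamma_2Q)$. The logarithm of this function is also $\Lambda$-Lipschitz.

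Partition the range of $\Gamma$ into at most $d^K$ cells of diameter $d^{-2}$. The cell carries at most $K\log d$ nats. Within a cell, the conditioned posterior has density at most $e^{\Lambda/d^2}$ relative to the conditioned prior, which does not depend on $A$. The remaining information is therefore at most $\mathbb E\Lambda/d^2\le1$. ∎

The next lemma is the main step. A short message leaves the orientation of the data almost undetermined, and the rotation that restores a uniform orientation changes the data by a nearly low-rank matrix. Lemma 2 shows that the posterior hardly notices such a change.

**Lemma 4.** *Let $(X,S)$ satisfy (P2) and (P3), be $(\eta,\delta)$-stable, and satisfy $\mathbb E\|\bar CP_S^\perp\|_F^2\le K\eta d$. Let $W$ be discrete, with $(S,W)$ as in Lemma 3, and suppose that*

$$H(W)\le\kappa\eta d^2,\qquad I(Y,M;W\mid X,S)\le\delta d/2.$$

*Then $I(M;W\mid S)\le K\sqrt\eta\,d$.*

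*Proof.* Draw $O$ uniformly from $\mathcal G_S$ using fresh randomness, and put $X_0=XO^{-1}$. By (P3), $O$ is still uniform given $(S,X_0)$. Its law given $(S,X_0,W)$ therefore has expected divergence $I(O;W\mid S,X_0)\le H(W)$ from Haar measure.

Apply (F2) conditionally on $(S,X_0,W)$, again with fresh randomness. We obtain $O'$ that is uniform on $\mathcal G_S$ given $(S,X_0,W)$ and satisfies

$$\mathbb E\|O-O'\|_F^2\le KH(W)/d\le K\kappa\eta d.\tag{2}$$

Put $X'=X_0O'$ and $D=X-X'$. The pair $(O,O')$ is independent of $(Y,M)$ given $(X,S,W)$.

By (P2), the posteriors $\nu_X$ and $\nu_{X'}$ have the same normalizing constant. Thus $\log(d\nu_X/d\nu_{X'})=\langle D,C\rangle$, and

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y,M\mid X,S,W)\,\big\|\,\nu_{X'}\big)=I(Y,M;W\mid X,S)+\mathbb E\langle D,C\rangle.\tag{3}$$

Now discard $Y$ and average both arguments of the divergence given $(S,X_0,W)$. Neither operation increases the divergence. The first argument becomes $\mathrm{Law}(M\mid S,X_0,W)$. The second becomes a $\mathcal G_S$-invariant law, because $O'$ is uniform.

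An invariant law is uniform on each orbit. By the chain rule, (3) is therefore at least the expected divergence of $\mathrm{Law}(M\mid S,X_0,W,\Gamma)$ from the uniform law on the orbit. That law depends only on $(S,\Gamma)$, so this divergence is at least $I(M;W\mid S,\Gamma)$. Adding Lemma 3 gives

$$I(M;W\mid S)\le K\log d+\delta d/2+\mathbb E\langle D,C\rangle.\tag{4}$$

Let $P,P'$ project onto the top $h=\lfloor\kappa d\rfloor$ left and right singular vectors of $D$, omitting zero singular values. We have $\|D\|\le2\|X\|$ and

$$\|D-PDP'\|\le\|D\|_F/\sqrt h\le\|X\|\,\|O-O'\|_F/\sqrt h.$$

Since $C$ has rank at most $k$,

$$\langle D,C\rangle\le2\sqrt k\,\|X\|\,\|PCP'\|_F+\|C\|_*\,\|X\|\,\|O-O'\|_F/\sqrt h.$$

By (2) and Cauchy–Schwarz, the second term has expectation at most $K\sqrt\eta\,d$.

For the first term, $DP_S=0$ implies $\|P\bar CP'\|_F\le\|\bar CP_S^\perp\|_F$. Lemma 2 with $U=(W,O,O')$ then gives $\mathbb E\|PCP'\|_F^2\le K\eta d$. So this term also has expectation at most $K\sqrt\eta\,d$. Substituting in (4) completes the proof. ∎

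**Lemma 5.** *For every device $z$ and every $\gamma\in J_t$,*

$$I\big(Y,M;\,X(1),\Pi_{t-1}\mid X(\gamma),S_{t-1}\big)\le\Psi_{t-1}.\tag{5}$$

*Moreover, for $t\le T$,*

$$\Psi_t\le\sum_zI(M;\Pi_{t-1},W_{t,z}\mid S_{t-1},V_{t,z}).\tag{6}$$

*Proof.* Let $F$ be the device's path up to $\gamma$. By (P2), the left side of (5) is at most $I(Y,M;\Pi_{t-1}\mid F,S_{t-1})$. Expand this over rounds. The device's own messages contribute nothing. By (P1), the other devices' messages $W_{j,-z}$ in round $j$ contribute at most

$$I(\omega_z,M;W_{j,-z}\mid\Pi_{j-1},S_{t-1})=I(M;W_{j,-z}\mid\Pi_{j-1},S_{t-1}).$$

These terms sum to at most $\Psi_{t-1}$.

For (6), property (P1) shows that the pairs $(W_{j,z},V_{t,z})$ are independent across $z$ given $(M,\Pi_{j-1},S_{t-1})$. Hence

$$H(\Pi_t\mid M,S_t)=\sum_z\sum_{j\le t}H(W_{j,z}\mid M,\Pi_{j-1},S_{t-1},V_{t,z}).$$

Since conditioning reduces entropy,

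$$H(\Pi_t\mid S_t)\le\sum_z\sum_{j\le t}H(W_{j,z}\mid\Pi_{j-1},S_{t-1},V_{t,z}).$$

Subtracting gives $\Psi_t\le\sum_z\sum_{j\le t}I(M;W_{j,z}\mid\Pi_{j-1},S_{t-1},V_{t,z})$. By the chain rule, each inner sum is at most the corresponding term of (6). ∎

**Proof of Theorem 1.** Let $\delta_t$ and $\kappa_t$ be the constants that Lemmas 1 and 2 assign to $\eta_t$. Choose the levels $\gamma_{t,z}$ by Lemma 1, in increasing order of $t$.

Suppose $\Psi_{t-1}\le\delta_td/2$. Fix $z$ and put $S=(S_{t-1},V_{t,z})$. Each right singular vector of $\bar C_0$ is within $\sqrt{\eta_t}$ of the span of $S$. Lemma 2 therefore gives $\mathbb E\|\bar CP_S^\perp\|_F^2\le K\eta_td$.

Take $W=(\Pi_{t-1},W_{t,z})$. The information hypothesis of Lemma 4 follows from (5), which is unchanged by conditioning on $V_{t,z}$. The entropy hypothesis holds if $c\le\kappa_t\eta_t/(TZ)$. Lemma 4 and (6) now give $\Psi_t\le K\sqrt{\eta_t}\,d$.

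Choose $\eta=\eta_{T+1}$ small in terms of $\varepsilon$. Then choose $\eta_T,\dots,\eta_1$ in turn so that $K\sqrt{\eta_t}\le\delta_{t+1}/2$, and choose $c$ last. Since $\Psi_0=0$, induction yields

$$\Psi_T\le\delta_{T+1}d/2\le\eta d.\tag{7}$$

*Part (a).* The first claim follows from (7). Let $S=S_T$. Given $(S,\Gamma)$, the matrix $M$ is uniform on its orbit. Under that law, $\mathbb E\exp(d\|MP_S^\perp u\|^2/K)\le2$ for any fixed $u$ with $\|u\|\le1$. So (F3) gives, for any random variable $F$ and any such $u$ determined by $(S,\Gamma,F)$,

$$\mathbb E\|MP_S^\perp u\|^2\le K\big(I(M;F\mid S,\Gamma)+1\big)/d.\tag{8}$$

Take $F=\Pi_T$ and use $I(M;F\mid S,\Gamma)\le I(M;F\mid S)$.

*Part (b).* The output of $\mathcal P$ on a device is a function of $U=(X(1),\Pi_T)$. By (5), (7) and stability at level $\gamma_{T+1,z}$, revealing $U$ lowers the mmse of $C$ by at most $\eta d$. Summing over devices gives $\mathrm{err}(\mathrm{SPAN})\le\mathrm{err}(\mathcal P)+K\eta$.

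*Part (c).* Let $a(M')$ be the accuracy of the nearest-center rule for known centers $M'$. No rule does better for those centers. Let $F$ consist of $\Pi_T$ and the permutation that attains the maximum in the definition of $\mathrm{acc}(\mathcal P)$. Then $I(M;F\mid S)\le\eta d+\log k!$.

Given $(S,\Gamma,F)$, a fresh point of cluster $r$ is drawn from a mixture of Gaussians. The $\chi^2$-divergence of this mixture from $N(\mu_rP_S,I)$ is

$$\mathbb E\big[\exp\langle\mu_rP_S^\perp,\mu_r'P_S^\perp\rangle\,\big|\,S,\Gamma,F\big]-1,$$

where $\mu'_r$ is a conditionally independent copy of $\mu_r$. Adding this copy to $F$ adds no information. The exponent is bounded by $R^2$, so (8) bounds the expected divergence by $K\sqrt\eta$. Passing to total variation,

$$\mathrm{acc}(\mathcal P)\le\mathbb E\,a(MP_S)+K\eta^{1/4}.$$

It remains to show that SPAN nearly attains $a(MP_S)$. The noise in Step 4 is independent of the centers, the labels and $S$. The projected rows therefore form a stratified sample from a Gaussian mixture in dimension at most $TZk$. This mixture has centers $MP_S$, covariance $I/\theta$, and weights tending to $1/k$.

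The server chooses the uniform mixture, with this covariance and $k$ centers of norm at most $R$, that is nearest to the sample in bounded-Lipschitz distance. Finite Gaussian mixtures are identifiable and the parameter set is compact. So for any $\varepsilon'>0$, a large enough constant $N$ recovers all projected centers to within $\varepsilon'$, up to order, with probability $1-\varepsilon'$.

Moving each center by $\varepsilon'$ changes the accuracy of any rule by at most $\varepsilon'$. The fitted rule depends only on $xP_S$, so $\mathrm{acc}(\mathrm{SPAN})\ge\mathbb E\,a(MP_S)-3\varepsilon'$.

*Message length.* A spherical cap of radius $\sqrt{\eta_t}$ has measure at least $(\sqrt{\eta_t}/3)^d$. For each vector to be sent, the parties share a fresh list of $\lceil d(3/\sqrt{\eta_t})^d\rceil$ uniform unit vectors. The device sends the index of the first one in the cap. This uses $O(d)$ bits and reproduces the vector of Step 2 exactly, except with probability at most $e^{-d}$. The scores change by $o(1)$.

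The rows in Step 4 are rounded coordinatewise, independently and without bias, to a grid of constant step $\zeta$. With probability $1-o(1)$ they have norm $O(\sqrt d)$ and so take $O(d)$ bits. Their projections move by at most $TZk\zeta^2$ in mean square, which is absorbed in the fitting error for small $\zeta$. ∎

### A.2 Worst-Case Centers

**Proof of Corollary 1.** By rescaling, Theorem 1 holds at any base noise level $\sigma$. In part (b), neither the constants nor the required size of $d$ depend on the prior. A shared random orthogonal map turns any prior on $\mathcal M_d$ into an invariant one. Hence every prior admits an $Ld$-bit protocol at noise level $\sigma/\sqrt{1+\varepsilon}$ with error at most $\mathrm{err}_d^*(\sigma,cd^2)+\varepsilon$.

Clip output rows to norm $R$. For fixed $d$, the error functions of all protocols are then bounded and equicontinuous in $M$, and shared randomness makes them a convex family. The minimax theorem, applied on finite nets of $\mathcal M_d$, gives

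$$\mathrm{err}^*_d\big(\sigma/\sqrt{1+\varepsilon},Ld\big)\le\mathrm{err}^*_d(\sigma,cd^2)+\varepsilon.$$

Call the left and right sides of the corollary $g_1(\sigma)$ and $g_2(\sigma)$. We have shown that $g_1(\sigma/\sqrt{1+\varepsilon})-\varepsilon\le g_2(\sigma)$, and clearly $g_2(\sigma)\le g_1(\sigma)$. The function $g_1$ is nondecreasing, so it is continuous outside a countable set. At its continuity points the two sides agree. ∎

### A.3 Separation Thresholds

**Proof of Theorem 2.** Above the threshold, a successful device sends its vector, rounded to a small constant error.

Below the threshold, choose $\varepsilon$ with $\Delta\sqrt{1+\varepsilon}<\Delta_{\rm loc}(r,s)$ and run SPAN with $T=1$. Each vector of $S_1$ is computed by a single device, so its inner product with $\mu_r-\mu_s$ tends to zero in probability.

With probability $1-o(1)$, a uniform point of a cap of fixed radius is at a constant distance from any given subspace of bounded dimension. The Gram determinant of $S_1$ is therefore bounded below, and $(\mu_r-\mu_s)P_{S_1}\to0$ in probability. Theorem 1(a) gives $\limsup\mathbb E\langle u,\mu_r-\mu_s\rangle^2\le2\varepsilon$. Now let $\varepsilon\to0$.

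Finally, the sample mean of device $z$ has norm $O(1)$ with high probability. Its inner product with $\mu_r-\mu_s$ tends to $(w_r^{(z)}-w_s^{(z)})\Delta^2/2$, which proves the last claim. ∎

**Proof of Theorem 3.** Write $q=k'$ and fix a block.

*Reduction to centered data.* Reveal the block's centroid, the other centers, the other blocks' data, and the components of this block's data in the span of the revealed centers and centroid. All of this acts as shared randomness. In the remaining $d'=d-(k-q+1)$ dimensions, a device observes

$$X=C+G,\qquad C=\sqrt\rho\,\tilde YQ,\qquad\rho=\frac{\Delta^2}{2q}.$$

Here $Q$ is a uniform orthonormal $(q-1)$-frame. The rows of $\tilde Y$ are independent and uniform on the points $\sqrt q(e_r-\mathbf 1/q)$ of $\mathbf 1^\perp\cong\mathbb R^{q-1}$. They have mean zero and identity covariance.

This centered model has the same local threshold $\Delta_*$. Revealing information cannot raise the threshold. Conversely, a device in the original model can replace the mean of its rows by a fresh $N(0,I/m)$ vector and drop $d-d'$ coordinates. The resulting signal is within $O_P(1)$, in Frobenius norm, of a centered-model signal whose frame is the truncated frame made orthonormal again.

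A shift by $E$ changes a standard Gaussian law by $\chi^2$-divergence $e^{\|E\|_F^2}-1$. The two joint laws of centers and data are therefore mutually contiguous, so an overlap tends to zero under one exactly when it does under the other. From now on we work in the centered model and write $d$ for $d'$.

*The transcript is uninformative.* Choose a small $\tau>0$ with $\Delta\sqrt{1+\tau}<\Delta_*$. At any level in $[1,1+\tau]$, the top right singular vector $v$ of $\bar C=\mathbb E[C\mid X]$ separates no pair. Each row of $C$ is an average of differences of centers, so $\mathbb E\|\bar C\|^2\le\mathbb E\|Cv\|^2=o(d)$. It follows that

$$\mathbb E\|\bar C\|_F^2\le\mathbb E\big[\|\bar C\|\,\|\bar C\|_*\big]=o(d).$$

Apply Section A.1 with all lists empty and with level $1$ in every round. The increasing levels were needed only to accommodate earlier lists. We have $e(1)-e(1+\tau)=o(d)$, so Lemma 1 gives $(\eta,\eta\tau/4)$-stability for every $\eta$. Lemmas 4 and 5 then give $I(M;\Pi_t)=o(d)$ for every fixed $t$, by induction.

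By (8), the server separates no active pair. Neither does a device, since it could send its vector in one more round.

*An inequality for posterior samples.* Let $\mathcal L(X)$ be the likelihood ratio of one device's data against pure noise, so that $\Pr[\mathcal L<\xi]\le\xi$. Let $\mathcal E$ be an event concerning $\ell$ independent samples from the posterior given $X$. Then

$$\Pr[\mathcal E,\ \mathcal L\ge\xi]\le\xi^{1-\ell}\,\mathbb E_{\rm prior}\Big[\mathbf 1_{\mathcal E}\exp\sum_{a<b}\langle C_a,C_b\rangle\Big],\tag{9}$$

where the samples on the right are independent draws from the prior. To see this, change measure to pure noise, use $\mathcal L\le\xi^{1-\ell}\mathcal L^\ell$ on $\{\mathcal L\ge\xi\}$, and integrate over $X$.

*Labels of stored points.* Suppose that, along a subsequence, a device labels a fraction at least $1/q+\epsilon$ correctly with probability at least $\epsilon$. On that event, one of its parts has an excess of at least $\epsilon m/q$ points from one cluster. The normalized indicator $u$ of this part satisfies $\|u^\top\tilde Y\|^2\ge\epsilon^2m/q$.

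Let $U$ consist of the transcript and the index of such a part, or a failure symbol. By (5), $I(Y,M;U\mid X)=o(d)$. Draw $\ell=\lceil3q/\epsilon^2\rceil$ independent samples from the posterior given $(X,U)$. With probability at least $\epsilon$,

$$\|[\tilde Y_1,\dots,\tilde Y_\ell]\|^2\ge3m.\tag{10}$$

For $a\ne b$, apply Lemma 2 to $C_a$ with side information $(U,C_b)$ and with the projections onto the column and row spaces of $C_b$. This gives $\langle C_a,C_b\rangle=o_P(d)$.

Fix $\beta>0$. With probability at least $\epsilon/2$, (10) holds, all these inner products are at most $\beta d$, and $\mathcal L\ge e^{-\beta d}$. The joint law of $X$ and the samples has divergence at most $\ell\,I(Y,M;U\mid X)=o(d)$ from the law in (9). The event just described therefore has probability $e^{-o(d)}$ under the latter law.

Under the prior, Hoeffding's inequality gives (10) probability at most $e^{-c'd}$, with $c'>0$ independent of $\beta$. So (9) bounds the probability of the event by $e^{(\ell^2\beta-c')d}$. This is a contradiction for small $\beta$.

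*Lower bound on $\Delta_*$.* A row of $\tilde Y$ is sub-Gaussian with variance proxy $v_q=4q/\log q$. Indeed, for $h\perp\mathbf 1$,

$$\log\frac1q\sum_re^{h_r}\le\frac{2\|h\|^2}{\log q}.$$

If $\|h\|\ge\frac12\log q$, this holds because the left side is at most $\|h\|$. Otherwise, Taylor's theorem bounds the left side by $\|h\|^2/(2\sqrt q)$. For $q=2$ the rows are random signs, and we take $v_2=1$ instead.

Suppose $\rho^2v_q\alpha<1$, and pick $p>1$ with $p^3\rho^2v_q\alpha<1$. Write $Q$ as the polar factor of a Gaussian matrix. Jensen's inequality then gives $\mathbb Ee^{\langle H,Q\rangle}\le e^{(1+o(1))\|H\|_F^2/(2d)}$ for every $H$.

Now fix a first prior sample with $\|\tilde Y_1\|^2\le pm$. Integrate over $Q_2$, linearize the resulting square with a Gaussian matrix, and integrate over $\tilde Y_2$. This gives

$$\mathbb Ee^{p\langle C_1,C_2\rangle}\le\mathbb E\exp\Big((1+o(1))\frac{p^2\rho^2}{2d}\|\tilde Y_1^\top\tilde Y_2\|_F^2\Big)\le\big(1-p^3\rho^2v_q\alpha-o(1)\big)^{-(q-1)^2/2}.$$

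Under the prior, $Q_1Q_2^\top\to0$ in probability. Also, $\|\tilde Y_1\|^2\le pm$ with probability $1-o(1)$. Hölder's inequality and (9), with $\xi$ an arbitrarily small constant, show that $Q_1Q_2^\top\to0$ in probability for two posterior samples as well. For any unit vector $u(X)$,

$$\mathbb E\|Qu\|^2\le\mathbb E\big\|\mathbb E[Q^\top Q\mid X]\big\|_F\le\big(\mathbb E\|Q_1Q_2^\top\|_F^2\big)^{1/2}\to0.$$

The condition $\rho^2v_q\alpha<1$ reads $\alpha\Delta^4<q\log q$ in general, and $\alpha\Delta^4<16$ for $q=2$.

*Upper bound on $\Delta_*$.* We use the following result of Benaych-Georges and Nadakuditi (2012). Suppose that $C$ is independent of $G$, has fixed rank, and has nonzero singular values $s$ with $s^2/\sqrt{md}\to\lambda>1$. Then the top right singular vector of $C+G$ has a projection on the row space of $C$ whose norm is bounded away from zero with probability $1-o(1)$.

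Here $\lambda=\rho\sqrt\alpha$, so the condition is $\alpha\Delta^4>4q^2$. By symmetry among the clusters, this vector separates every active pair. ∎

**Proof of Corollary 2.** The interval is nonempty because $\log55>4$. Under the block partition, $\alpha\Delta^4>4k'^2$. Each device sends its normalized mean and the singular vector just described, rounded to a small constant error. The means separate the inactive pairs, and the singular vectors separate the active pairs. The server outputs one of the received vectors at random.

Under the IID partition, $\alpha\Delta^4<k\log k$ gives $\Delta<\Delta_*(k,\alpha)$, and Theorem 3 applies. ∎
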